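# Vanishing switching costs and fractal dispersion across a curved switching boundary

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the limit of zero switching costs for two driftless technologies with different constant scalar volatilities in $\mathbb R^d$, $d\ge2$. The switching boundary is assumed smooth, compact and positively curved. Once it has been reached, the law of the optimal state given the entire driving Brownian path has dimension between $d-3/2$ and $d-1$. For a bounded initial density, the pair correlation of this law, averaged over noise and time, has the exact exponent $d-3/2$. Two conditionally independent copies started at the same boundary point initially separate at linear speed, with an explicit limit law.

**Keywords:** impulse control, infinite horizon, discontinuous diffusion coefficient, conditional law, Hausdorff dimension, local time.

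## 1. Introduction

In an optimal switching problem, a firm observes random shocks and chooses when to change technology. Under any strategy, its state is a function of these shocks. We ask how much of the state the shocks still determine in the limit of vanishing switching costs.

Impulse control goes back to Bensoussan and Lions [5]. Hamadène and Jeanblanc [9] treated two modes through a doubly reflected backward equation. Amami [1] considered an infinite horizon and a real state whose coefficients depend on the technology. We start from that model, with a vector state.

For a real state and a single threshold, the limiting equation has a strong solution by Nakao's theorem [15]; see also Prokaj [16]. Barlow, Burdzy, Kaspi and Mandelbaum [3] showed that its solutions even coalesce. Firms exposed to the same shocks then end up in the same state.

Barlow [2] constructed nondegenerate equations without strong solutions. Wang and Zhang [19] and Cox and Robinson [8] met the failure of strong existence in control problems. Hess-Childs and Rowan [10] and Luo and Zhao [14] obtained it for rough drifts. Boutiah and Kinzebulatov [7] proved strong existence for certain discontinuous diffusion matrices, under gradient conditions that exclude a jump across a surface.

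Le Jan and Raimond [13] studied the conditional law of a solution given its noise by means of pairs of solutions. Their setting is that of rough Brownian velocity fields, where the spontaneous separation of trajectories was identified by Bernard, Gawędzki and Kupiainen [6]. We adopt their point of view.

Our main contribution is a quantitative description of this conditional law for the switching problem. We assume no drift, constant scalar volatilities $s_0\ne s_1$, dimension $d\ge2$, and a smooth compact switching boundary $\Gamma$ of positive curvature. We prove three results.

- After $\Gamma$ has been reached, the conditional law charges no set of dimension less than $d-3/2$ and is carried by a set of dimension at most $d-1$ (Theorem 5.1). It is thus atomless and singular.
- For a bounded initial density, two conditionally independent states are within distance $\varepsilon$ at an exponential time with probability of exact order $\varepsilon^{d-3/2}$ (Theorem 4.5). The exponent depends neither on the volatilities nor on the curvature.
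- From a common point of $\Gamma$, the difference of the two states divided by $t$ has an explicit limit law as $t\to0$, built from a Cauchy process (Theorem 4.3).

We do not determine the exact Hausdorff dimension. The key tool is an exact harmonic function for the two distances to $\Gamma$. Its degree exceeds $1$ by the order of the square root of the angle between the two normals.

Section 2 presents the model. Section 3 reduces the limit of vanishing costs to the conditional law. Section 4 studies pairs of solutions, and Section 5 proves the dimension theorem. The harmonic function is constructed in the appendix.

## 2. Presentation of the model

Let $W$ be a Brownian motion in $\mathbb R^d$, $d\ge2$. Fix distinct $s_0,s_1>0$ and put $j=s_1-s_0$.

A strategy $\alpha=(\tau_n)_{n\ge0}$ is a nondecreasing sequence of stopping times of $W$ tending to infinity. The technology $\xi_t\in\{0,1\}$ is initially $0$ and changes at each $\tau_n$. The state and the gain are
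$$X^\alpha_t=x+\int_0^t s_{\xi_u}\,dW_u,$$
$$K_c(\alpha)=\mathbb E\Big[\int_0^\infty e^{-\beta t}f_{\xi_t}(X^\alpha_t)\,dt-\sum_{n\ge0}\big(c_{0,1}e^{-\beta\tau_{2n}}+c_{1,0}e^{-\beta\tau_{2n+1}}\big)\Big].$$
Here $\beta>0$, the costs $c=(c_{0,1},c_{1,0})$ are positive, and $f_0,f_1$ are bounded and continuous.

**Throughout, $O$ is a bounded convex open set whose boundary $\Gamma$ is $C^\infty$ and has positive principal curvatures.** The next hypothesis says that $\Gamma$ is the switching boundary of the costless problem. It is used only in Proposition 3.3.

$(\mathcal H)$ There is a bounded $u\in C^2(\mathbb R^d)$ such that $F_i=\beta u-\frac12s_i^2\Delta u-f_i\ge0$, with $\{F_1=0\}=\overline O$ and $\{F_0=0\}=\mathbb R^d\setminus O$.

Every such $O$ occurs. Indeed, take $u=1/\beta$ and profits $f_i\le1$ that equal $1$ exactly on these two sets.

We use the following notation.

- $\phi$ is the signed distance to $\Gamma$, positive in $O$, smoothly truncated to nonzero constants outside a thin tube around $\Gamma$. Thus $|\nabla\phi|\le1$, with equality near $\Gamma$. We write $\nu=\nabla\phi$.
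- $\sigma(y)=s_1$ for $y>0$, and $\sigma(y)=s_0$ for $y\le0$.
- Local times are normalized by Tanaka's formula $d|Y|=\operatorname{sgn}(Y)\,dY+dL$.
- From Section 4 on, $c$ and $C$ denote positive constants that may change from line to line.

The optimal costless state solves
$$dX_t=\sigma(\phi(X_t))\,dW_t.\tag{1}$$

## 3. Conditional law

We first recall some facts. Standard stochastic calculus is taken from [17].

A solution of (1) is a Brownian motion time-changed by the inverse of its additive functional $\int\sigma(\phi)^{-2}$. Conversely, this time change defines a solution. Since $W=\int dX/\sigma(\phi(X))$, weak solutions exist and the law of $(X,W)$ is unique.

The oscillating Brownian motion
$$dU=\sigma(U)\,dB\tag{2}$$
has a pathwise unique strong solution [15]. By Tanaka's formula, $U/\sigma(U)$ is a skew Brownian motion driven by $B$, with nonzero skewness. Two skew Brownian motions with the same nonzero skewness and the same driver meet almost surely [3]. Hence two solutions of (2) coalesce.

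Let $U_0=0$, and let $\lambda$ be the local time of $U$ at $0$. Splitting the excursions by sign shows that the inverse of $\lambda$ has Laplace exponent $q\mapsto\frac12(s_0^{-1}+s_1^{-1})\sqrt{2q}$. Therefore
$$\lambda\overset{\rm law}{=}\frac{2s_0s_1}{s_0+s_1}\,\ell,\tag{3}$$
where $\ell$ is standard Brownian local time.

For a solution of (1), put $Y=\phi(X)$ and let $L$ be its local time at $0$. Near $\Gamma$, $Y$ solves (2) with an added bounded drift. By Girsanov's theorem, $\mathbb P(Y_t=0)=0$ for $t>0$. If $X_0\in\Gamma$, then also $L_t>0$ for all $t>0$.

**Lemma 3.1.**

(i) *Let $dX^n=s_{\xi^n}dW$ and $X^n_0\to x$. Suppose that $\int_0^T\mathbf 1\{\xi^n_t\ne\mathbf 1_O(X^n_t)\}dt\to0$ in probability for every $T$. Then $(X^n,W)$ converges in law to the solution $(X,W)$ of (1) from $x$. For bounded continuous $F$,*
$$\mathbb E[F(X^n)\mid W]\to\mathbb E[F(X)\mid W]\quad\text{weakly in }L^2\text{ of Wiener measure.}$$

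(ii) *Let $r\to0$, and consider solutions of (1) with $X_0\to x_0\in\Gamma$ and $Y_0/r\to0$. Then $r^{-1}(Y,L,\nu(x_0)\cdot W)_{r^2t}$ converges in law to $(U,\lambda,B)_t$, with $U_0=0$.*

**Proof.** The processes are tight. In (i), Tanaka's formula bounds the expected local times of $\phi(X^n)$ uniformly in the level. So the expected time spent in $\{|\phi|<\eta\}$ before $T$ is $O(\eta)$, for $X^n$ and for any limit point.

We may thus replace $\sigma$ by a continuous function in the stochastic integrals, at an $L^2$ cost $O(\sqrt\eta)$. Every limit point therefore solves (1), and uniqueness identifies it. The weak convergence follows because bounded continuous functions of $W$ are dense in $L^2$.

For (ii), apply the same argument to the rescaled equation for $Y$ and to Tanaka's formula. ∎

**Definition 3.2.** We denote by $\mu^x$ the conditional law, given the whole path $W$, of the solution of (1) from $x$. Its marginal at time $t$ is $\mu^x_t$.

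A *pair* consists of two solutions $X,X'$ of (1) on one filtered space, with the same $W$. An *independent pair* is one whose members are conditionally independent given $W$. It exists for any initial points, by the construction of Yamada and Watanabe [20].

The next proposition identifies $\mu^x$ as the cross-section of a population of firms with the same initial state, the same shocks and vanishing costs.

**Proposition 3.3.** *Assume $(\mathcal H)$. Let $c_n\to0$ and $K_{c_n}(\alpha_n)\ge\sup K_{c_n}-o(1)$. Then $(X^{\alpha_n},W)$ converges in law to the solution of (1). After extraction of a subsequence,*
$$\frac1n\sum_{i=1}^n\delta_{X^{\alpha_i}}\longrightarrow\mu^x\quad\text{weakly, almost surely.}$$

**Proof.** The $F_i$ are bounded, since one of them vanishes at each point. By Itô's formula, the gain before costs equals
$$u(x)-\mathbb E\int_0^\infty e^{-\beta t}F_{\xi_t}(X^\alpha_t)\,dt.$$
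For the strategy $\xi_t=\mathbf 1_O(X^\alpha_{h\lfloor t/h\rfloor})$, the last expectation tends to $0$ with $h$, and the costs are $O(|c|/h)$. Hence $\sup K_{c_n}\to u(x)$, and the same expectation tends to $0$ for $\alpha_n$.

On compact sets away from $\Gamma$, the wrong technology has $F_i$ bounded below. The time spent near $\Gamma$ is uniformly small. So Lemma 3.1(i) applies.

By Komlós' theorem [12], an $L^1$-bounded sequence has a subsequence all of whose subsequences converge almost surely in Cesàro mean. Apply it diagonally to $F(X^{\alpha_n})$, with $F$ in a countable convergence-determining family. Each limit equals the weak $L^2$ limit $\mu^x(F)$. ∎

## 4. Pairs of solutions

For a pair, set
$$D=X'-X,\quad r=|D|,\quad Y'=\phi(X'),\quad M=\tfrac12(Y+Y'),\quad N=Y'-Y.$$
Such sum and difference coordinates are also used in [16]. Let $I=\{t:Y_tY'_t<0\}$. On $I$ we have $|Y|\le|N|\le r$.

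Since $dD=\pm j\mathbf 1_I\,dW$, we can write
$$D_t=Z_{A_t},\qquad A_t=j^2\int_0^t\mathbf 1_I\,du,$$
with $Z$ a $d$-dimensional Brownian motion from $D_0$. In particular, $D$ is frozen off $I$ and never returns to $0$ after leaving it.

Estimates stated for deterministic initial points will also be used conditionally at stopping times.

### 4.1. Occupation estimates

**Proposition 4.1.** *There is $r_0>0$ such that the following holds for every pair with $D_0\ne0$.*

(a) *Let $w>0$ be $C^2$ on $\mathbb R^d\setminus\{0\}$, with $|z||\nabla w|+|z|^2|\nabla^2w|\le C_1w$. Let $\tau$ be a stopping time before which $r$ stays above a positive constant. Then*
$$\begin{aligned}\mathbb E\int_0^\tau e^{-t}w(D)(dL+dt)\le{}&Cw(D_0)\big(|Y_0|+\sqrt{|D_0|\wedge1}\big)+C\,\mathbb E\big[e^{-\tau}w(D_\tau)\sqrt{r_\tau}\big]\\&+C\,\mathbb E\int_0^\tau e^{-t}w(D)r^{-3/2}dA+C\sup_{|z|\ge r_0/2}w(z).\end{aligned}$$
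*The constant depends on $w$ only through $C_1$. The last term can be omitted if $r\le r_0/2$ on $[0,\tau]$.*

*Now let $|Y_0|\le|D_0|$ and $0\le a<d-3/2$, with $a\ne1/2$.*

(b) *We have*
$$\mathbb E\int_0^\infty e^{-t}r^{-a}(dL+dt)\le C\big(1+|D_0|^{-(a-1/2)^+}\big).$$

(c) *If $|D_0|<R\le r_0/2$ and $\tau$ is the first time $r=R$, then*
$$\mathbb E\int_0^\tau e^{-t}r^{-a}(dL+dt)\le C\max\big(R^{1/2-a},|D_0|^{1/2-a}\big).$$

We first construct a process of size $\sqrt r$ whose singular drift is exactly $dL$.

For $X$ near $\Gamma$ and small $r>0$, let $\omega$ be the angle between $\nu(X)$ and $\nu(X')$. Choose a smooth $\chi\ge0$ equal to $0$ on $[-\frac12,\frac12]$ and to $1$ outside $[-\frac34,\frac34]$. Define $\delta=\delta(X,D)>0$ by
$$\delta^2=4\tan^2(\omega/2)+r^2\chi(N/r).$$
We have $\nu(X')-\nu(X)=\nabla^2\phi(X)D+O(r^2)$, and $\nabla^2\phi$ is definite on $\nu^\perp$. Hence
$$cr\le\delta\le Cr,\qquad|\partial_X^i\partial_D^l\log\delta|\le Cr^{-l}\quad(1\le i+l\le2).\tag{4}$$
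This is where the curvature enters.

Let $\chi_0$ be a smooth cutoff, equal to $1$ near $\Gamma$ and supported inside the region where $\phi$ is the signed distance. With $H$ from Lemma 6.1, put
$$G=\chi_0(X)\big(H(M,N,\delta)+|Y|\big),\qquad\Lambda=1+|Y|^{-1/2}.$$

**Lemma 4.2.** *While $r$ is small and positive, $|G|\le C\sqrt r$ and $dG=dL+\rho\,dt+\varsigma\cdot dW$, where*
$$|\rho|\le Cr^{-3/2},\quad|\varsigma|\le Cr^{-1/2}\quad\text{on }I,\qquad\quad|\rho|\le C\sqrt r\,\Lambda\quad\text{off }I.$$

**Proof.** We first justify Itô's formula for $H(M,N,\delta)$. Localize so that $r$ is bounded below, and mollify $H$ in $(m,n)$. The derivatives of order at most two converge off the lines $|m|=|n|/2$, where the process spends no time. They are dominated by $C/|(m,n)|$.

Near the origin, $(M,N)$ is uniformly elliptic with bounded coefficients. Itô's formula for $(M^2+N^2+\eta)^{1/2}$, with $\eta\to0$, shows that $\int dt/|(M,N)|$ is locally finite. So we may pass to the limit. The term $dL$ comes from $|Y|$.

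Suppose $|N|\le r/2$. Then $\delta=2\tan(\omega/2)$, and the terms with two derivatives in $(m,n)$ cancel exactly by Lemma 6.1(i). Suppose instead $|N|>r/2$. Then Lemma 6.1(ii) bounds these terms by $C/r$ on $I$ and by $C\sqrt r$ off $I$.

It remains to bound the other terms, again by Lemma 6.1(ii).

On $I$, we have $\chi_0=1$ and the coefficients of $M,N$ are bounded. By (4), $\log\delta$ has diffusion coefficient $O(r^{-1})$ and drift $O(r^{-2})$. This gives the two bounds on $I$.

Off $I$, the vector $D$ is frozen. The coefficients of $M$, $\log\delta$ and $\chi_0(X)$ are therefore bounded, and those of $N$ are $O(r)$. Moreover $H+|Y|=(H+|M|)\mp N/2$. Every remaining drift term is thus at most $C\sqrt r(1+|\log|M||)$. We conclude because $|M|\ge|Y|/2$ off $I$. ∎

**Proof of Proposition 4.1.** Let
$$\psi(y)=\int_0^{|y|}\big(1-\sqrt{v/y_0}\big)^+dv.$$
Then $0\le\psi(y)\le|y|$. For $0<|y|<y_0$ we have $\psi''=-\frac12(|y|y_0)^{-1/2}$, and beyond $y_0$ we have $\psi=y_0/3$. For small $y_0$, it follows that
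$$d\big(e^{-t}\psi(Y)\big)\le e^{-t}(dL-c\Lambda\,dt)+d(\text{martingale}).\tag{5}$$

Choose $r_0$ so that $2|\rho|+2|G|\le c\Lambda/2$ off $I$ when $r\le r_0$. Let $h$ be $w$ times a cutoff equal to $1$ for $|z|\le r_0/2$ and supported in $|z|<r_0$. Put
$$V=e^{-t}h(D)\big(2G-\psi(Y)\big).$$
The derivatives of $h$ contribute only on $I$, where $\psi(Y)\le r$. By Lemma 4.2,
$$dV\ge e^{-t}h(D)\big(dL+\tfrac c2dt\big)-Ce^{-t}w(D)r^{-3/2}dA+d(\text{local martingale}).$$
The process $V$ is bounded up to $\tau$, and $V\le Ce^{-t}h(D)\sqrt r$. Take expectations. The difference $w-h$ is handled by $\mathbb E\int_0^\infty e^{-t}(dL+dt)\le C$. This proves (a).

For (b) and (c), take $w=|z|^{-a}$ and stop also when $r=1/n$. The resulting terminal term is at most $Cn^{a-1/2}(n|D_0|)^{2-d}$, which tends to $0$.

Since $A_t\le j^2t$, for every $F\ge0$ we have
$$\mathbb E\int_0^\infty e^{-t}F(D)\,dA\le\mathbb E\int_0^\infty e^{-u/j^2}F(Z_u)\,du.\tag{6}$$
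Take $F=|z|^{-a-3/2}$. For $a<1/2$, the right side is bounded uniformly in $D_0$. For $1/2<a<d-3/2$, the Brownian Green function bounds it by $C|D_0|^{1/2-a}$.

Finally, for $a<1/2$, Itô's formula for $|Z|^{1/2-a}$ bounds the integral stopped at radius $R$ by $CR^{1/2-a}$. ∎

### 4.2. Dispersion

Fix $x_0\in\Gamma$, and put $\nu_0=\nu(x_0)$ and $\mathsf S=\nabla^2\phi(x_0)$. Up to sign, $\mathsf S$ is the shape operator of $\Gamma$.

Let $\mathsf C$ be the Cauchy process in the tangent space $\nu_0^\perp$, with $\mathbb Ee^{ik\cdot\mathsf C_u}=e^{-u|k|}$. Let $\Theta$ be $\mathsf C$ time-changed by the inverse of $\int_0^\cdot|\mathsf S\mathsf C_u|^{-1/2}du$. By scaling, $(\Theta_{av})_v$ has the law of $(a^2\Theta_v)_v$.

**Theorem 4.3.** *Let $(X,X')$ be the independent pair from $(x_0,x_0)$. Almost surely, $X_t\ne X'_t$ for all $t>0$. As $\varepsilon\to0$, in finite-dimensional distributions,*
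$$\frac{X'_{\varepsilon t}-X_{\varepsilon t}}\varepsilon\Longrightarrow c_*\,\Theta_{\ell_t},\qquad c_*=\frac{4s_0s_1}\pi\Big(\frac{s_1-s_0}{s_1+s_0}\Big)^2,$$
*where $\ell$ is a standard Brownian local time independent of $\Theta$. In particular, $(X'_t-X_t)/t\Rightarrow c_*\mathcal N^2\Theta_1$ as $t\to0$, with $\mathcal N$ an independent standard Gaussian variable.*

We begin with the first assertion. Consider independent pairs from $(x_0,x')$, with $x'\ne x_0$ and $x'\to x_0$. By Lemma 3.1(i), for bounded continuous $F,F'$,
$$\mathbb E\big[\mu^{x_0}_t(F)\mu^{x'}_t(F')\big]\to\mathbb E\big[\mu^{x_0}_t(F)\mu^{x_0}_t(F')\big].$$
Their marginals therefore converge to those of the pair from $(x_0,x_0)$. Proposition 4.1(b) and Fatou's lemma give $\mathbb E\int e^{-t}r_t^{-1/4}dt<\infty$ for this last pair. Hence $A_t>0$, and so $D_t\ne0$, for every $t>0$.

Proposition 4.1(c) with $a=1/4$ also holds for this pair. To see this, apply it at the first zero of $Y$ after time $1/n$, and let $n\to\infty$.

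We prove the limit for more general initial points, as this will be needed in Section 4.3. Write
$$Y^\varepsilon_t=\frac{Y_{\varepsilon t}}{\sqrt\varepsilon},\quad L^\varepsilon_t=\frac{L_{\varepsilon t}}{\sqrt\varepsilon},\quad A^\varepsilon_t=\frac{A_{\varepsilon t}}{\varepsilon^2},\quad Z^\varepsilon_u=\frac{Z_{\varepsilon^2u}}\varepsilon,\quad D^\varepsilon=Z^\varepsilon\circ A^\varepsilon.$$
Let $\gamma=\sqrt{\pi s_0s_1}/|j|$. For a Brownian motion $Z$, define
$$\Phi_u=\gamma\int_0^u|\mathsf SZ_v|^{-1/2}\,dL^0_v(\nu_0\cdot Z).$$
Let $\Phi^\varepsilon$ be the same functional of $Z^\varepsilon$.

The Green function of a fixed ball is at most $C|z-z'|^{7/4-d}$. Integrating it over $\nu_0^\perp$ gives, uniformly in the starting point,
$$\mathbb E\int_0^{\text{exit}}\mathbf 1\{|Z|\le\eta\}\,d\Phi\le C\eta^{1/4}.\tag{7}$$
So $\Phi$ is finite and continuous. At the inverse local time of $\nu_0\cdot Z$, the process $Z$ is a Cauchy process, which grows more slowly than $u^{3/2}$. Hence $\Phi_\infty=\infty$.

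**Lemma 4.4.** *Let $\varepsilon\to0$, and consider pairs with $X_0\to x_0$, $|Y_0|\le|D_0|$ and $D_0/\varepsilon\to z_0$. Suppose that $D_0\ne0$, or that the pair is that of Theorem 4.3. For $t_1,\dots,t_k>0$,*
$$\big(Y^\varepsilon,Z^\varepsilon,(A^\varepsilon_{t_i})_i\big)\Longrightarrow\big(U,Z,(\Phi^{-1}(\lambda_{t_i}))_i\big),$$
*where $U$ solves (2) from $0$ and $Z$ is an independent Brownian motion from $z_0$.*

**Proof.** *Step 1: independence.* By Lemma 3.1(ii) and pathwise uniqueness for (2), the rescaled processes $Y$ and $Y'$ have the same limit. The time spent in $I$ before $\varepsilon T$ is therefore $o(\varepsilon)$ in probability.

The martingale $\int\mathbf 1_{I^c}\nu_0\cdot dW$ is orthogonal to $D$. By Knight's theorem, its time-change Brownian motion is independent of $Z$. After rescaling, this Brownian motion differs from $\nu_0\cdot W$ by $o(1)$. Thus
$$(Y^\varepsilon,L^\varepsilon,Z^\varepsilon,\Phi^\varepsilon)\Rightarrow(U,\lambda,Z,\Phi),$$
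with $U$ and $Z$ independent. The convergence of $\Phi^\varepsilon$ uses the continuity of Brownian local time and (7).

*Step 2: comparison of the two clocks.* Fix $T$, $u_0$ and $h\in C_c^\infty(\mathbb R^d\setminus\{0\})$. Stop at rescaled time $T$, or earlier if $A^\varepsilon=u_0$ or $|X-X_0|=\varepsilon^{1/4}$. The last alternative has vanishing probability. Put
$$G_0(z)=\gamma\,|\nu_0\cdot z|\,\Big(|\mathsf Sz|^2+|z|^2\chi\big(\nu_0\cdot z/|z|\big)\Big)^{-1/4},$$
$$Q_t=h(D^\varepsilon_t)\big(\varepsilon^{-1/2}G_{\varepsilon t}-G_0(D^\varepsilon_t)\big).$$
By Lemma 6.1(iii), $|Q|$ is bounded by a constant tending to $0$.

By Lemma 4.2 and Tanaka's formula, the finite variation part $P$ of $Q$ satisfies
$$dP=h(D^\varepsilon)\big(dL^\varepsilon-d(\Phi^\varepsilon\circ A^\varepsilon)\big)+\rho^\varepsilon dA^\varepsilon+dE.$$
Here $\rho^\varepsilon$ is bounded. The term $E$ comes from times outside $I$. Its expected variation is at most $C\,\mathbb E\int_0^{\varepsilon T}\Lambda\,dt$, which tends to $0$ by the occupation formula.

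We claim that $\rho^\varepsilon\to0$ uniformly on $\{|\nu_0\cdot D^\varepsilon|\ge\eta\}$, for each $\eta>0$. Use formula (12) for $H$ on $I$.

- As a function of $z=D/\varepsilon$, the term $\varepsilon^{-1/2}b|N||N/\delta|^\theta$ converges to $G_0$ in $C^2$ on the relevant compact set. Its derivatives involving $X$ are bounded, so they contribute $O(\varepsilon)$ to $\rho^\varepsilon$.
- The rest of $G$ has size $O(\varepsilon)$, diffusion coefficient $O(1)$ and absolutely continuous drift $O(1/\varepsilon)$. It contributes $O(\sqrt\varepsilon)$.

This proves the claim. Before time $u_0$, the process $Z^\varepsilon$ spends expected time $O(\eta)$ within $\eta$ of $\nu_0^\perp$. Hence $\mathbb E\int|\rho^\varepsilon|dA^\varepsilon\to0$.

The expected variation of $P$ is bounded, so
$$\mathbb E\langle Q\rangle=\mathbb E\Big[Q^2-Q_0^2-2\int Q\,dP\Big]\to0.$$
Thus the martingale part of $Q$ tends to $0$ uniformly in probability, and so does $P$.

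We now let $h$ increase to $1$. Before $|D^\varepsilon|$ reaches $R$, Proposition 4.1(c) gives
$$\mathbb E\int\mathbf 1\{|D^\varepsilon|\le\eta\}\,dL^\varepsilon\le C(\eta R)^{1/4}.$$
Together with (7), this shows that, up to the stopping time,
$$\sup_t\big|L^\varepsilon_t-\Phi^\varepsilon(A^\varepsilon_t)\big|\to0\quad\text{in probability.}\tag{8}$$

*Step 3: inversion.* For large $u_0$, we have $\Phi_{u_0}>\lambda_T+1$ with high probability. By (8), the stopping then occurs at $T$ with high probability.

Each $\lambda_{t_i}$ has a density and is independent of $\Phi$. It is therefore almost surely a continuity point of $\Phi^{-1}$. The conclusion follows from (8) and Step 1. ∎

**End of the proof of Theorem 4.3.** Take $z_0=0$. The trace of $Z$ on $\nu_0^\perp$ is the Cauchy process $\mathsf C$, so $Z_{\Phi^{-1}(v)}=\Theta_{v/\gamma}$. Thus $D^\varepsilon_t\Rightarrow\Theta_{\lambda_t/\gamma}$. By (3) and the scaling of $\Theta$, the constant is
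$$\Big(\frac{2s_0s_1}{\gamma(s_0+s_1)}\Big)^2=c_*.\qquad∎$$

### 4.3. Pair correlation

**Theorem 4.5.** *Let $\varrho$ be a bounded probability density and $\mu_t=\int\mu^x_t\varrho(x)dx$. For small $\varepsilon$,*
$$c\,\varepsilon^{d-3/2}\le\int_0^\infty e^{-t}\,\mathbb E\big[\mu_t\otimes\mu_t\{|x-x'|\le\varepsilon\}\big]dt\le C\varepsilon^{d-3/2}.$$

**Proof.** The middle term equals $\mathbb E\int e^{-t}\mathbf 1\{r_t\le\varepsilon\}dt$ for the independent pair whose initial points have law $\varrho\otimes\varrho$.

*Upper bound.* Apply Proposition 4.1(a) with $w=(1+|z|^2/\varepsilon^2)^{-d}$. Stop at $r=1/n$ and let $n\to\infty$. The density of $Z_u$ is at most $\|\varrho\|_\infty$ for every $u$. By (6), we obtain the bound
$$C\int w\,dz+C\int w|z|^{-3/2}dz+C\varepsilon^{2d}\le C\varepsilon^{d-3/2}.$$

*Lower bound.* We first show that
$$\mathbb E\int_0^\infty e^{-t}\mathbf 1\{r\le\varepsilon\}\,dA\ge c\varepsilon^d.\tag{9}$$
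Let $S$ be the first time $X$ or $X'$ meets $\Gamma$. Then $D_S=D_0$ and $|Y_S|\le r_S$. The density of $D_0$ is continuous and positive at $0$. So, for small $R$, the event $\{S<\infty,\ R/4\le r_S\le R/2\}$ has positive probability.

Restart the pair on this event, and let $\tau$ be the time at which $r$ reaches $R$. For $\varepsilon<R/8$, let $\Xi$ solve $\frac12\Delta\Xi=-\varepsilon^{-d}\mathbf 1\{|z|\le\varepsilon\}$ in the ball of radius $R$, with zero boundary values. Then $\Xi\le CR^{1/4}|z|^{7/4-d}$, and $\Xi\ge cR^{2-d}$ for $R/4\le|z|\le R/2$.

Itô's formula and Proposition 4.1(c), with $a=d-7/4$, give
$$\varepsilon^{-d}\,\mathbb E\int_0^\tau e^{-t}\mathbf 1\{r\le\varepsilon\}dA=\Xi(D_0)-\mathbb E\int_0^\tau e^{-t}\Xi(D)dt\ge R^{2-d}(c-C\sqrt R).$$
Fixing $R$ small proves (9).

Next, divide time into successive stages. A stage starts at the first available time $S_i$ at which $|Y|\le r\le\varepsilon$. It ends at $S_i+\varepsilon$, or earlier if $r$ reaches $2\varepsilon$.

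The stages carry the measure $\mathbf 1\{r\le\varepsilon\}dA$. The conditional mean increase of $A$ in one stage is at most $4\varepsilon^2$. By (9),
$$\mathbb E\sum_ie^{-S_i}\ge c\varepsilon^{d-2}.$$

Call a stage successful if it lasts the full time $\varepsilon$ and ends with $|Y|>\sqrt\varepsilon$. In Lemma 4.4, success corresponds to the event
$$|U_1|>1,\qquad\sup_{u\le\Phi^{-1}(\lambda_1)}|Z_u|<2.$$
This event has positive probability for every $|z_0|\le1$. Indeed, $\Phi$ can become positive before $|Z|$ reaches $2$. Independently, $\lambda_1$ can be arbitrarily small while $|U_1|>1$. By compactness in $(x_0,z_0)$, the conditional probability of success is bounded below for small $\varepsilon$.

After a success, $D$ stays frozen and no stage starts until $|Y|$ falls to $2\varepsilon$. Both $Y$ and its drift are bounded. Itô's formula for $e^{-t}(|Y|-2\varepsilon)$ therefore shows that this wait has expected discounted length at least $c\sqrt\varepsilon$. Summing over the stages,
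$$\mathbb E\int_0^\infty e^{-t}\mathbf 1\{r\le2\varepsilon\}dt\ge c\,\varepsilon^{d-2}\sqrt\varepsilon.\qquad∎$$

## 5. Dimension of the conditional law

We can now prove the main result. Let $T_\Gamma$ be the first time $x+\sigma(\phi(x))W$ meets $\Gamma$. Before that time, $\mu^x_t$ is a Dirac mass.

**Theorem 5.1.** *Fix $x\in\mathbb R^d$ and $t>0$. Almost surely on $\{T_\Gamma<t\}$:*

(i) *$\mu^x_t$ gives zero mass to every Borel set of Hausdorff dimension less than $d-3/2$;*

(ii) *$\mu^x_t$ is carried by a Borel set of Hausdorff dimension at most $d-1$.*

The upper bound rests on a preliminary lemma. Let $x\in\Gamma$, and let $\mathbf e$ be an independent exponential time of mean one. In this lemma and in the proof of (ii), $r$ denotes a deterministic scale.

**Lemma 5.2.** *For every $\eta>0$ there is an integer $k$ with the following property. For each $J\ge2$ and all sufficiently small $r$, there is a union $\Sigma_r$ of at most $k$ affine hyperplanes such that*
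$$\mathbb P\big(\operatorname{dist}(X_{\mathbf e},\Sigma_r)>r/J\big)\le\eta.$$
*The set $\Sigma_r$ is a measurable function of $W$, $\mathbf e$ and the cube of the grid $r\mathbb Z^d$ containing $X_{\mathbf e}$.*

**Proof.** *Step 1: the last visit to $\Gamma$.* Let $S_0=0$, and let $S_{i+1}$ be the first zero of $Y$ after $S_i+r^2$. Each interval $[S_i,S_i+r^2]$ carries conditional mean local time at least $cr$. Hence $\mathbb E\sum e^{-S_i}\le C/r$.

By (5), for every stopping time $S$,
$$\mathbb P\big(\mathbf e>S,\ Y\ne0\text{ on }[S,\mathbf e)\mid\mathcal F_S\big)\le Ce^{-S}|Y_S|.\tag{10}$$
Let $\iota$ be the last index with $S_\iota<\mathbf e$. The last zero $g$ of $Y$ before $\mathbf e$ lies in $[S_\iota,S_\iota+r^2]$. The event $\mathbf e\le S_\iota+2r^2$ has probability $O(r)$, and we discard it.

Suppose that $E_i\in\mathcal F_{S_i+2r^2}$ and $\mathbb P(E_i\mid\mathcal F_{S_i})\le p$. Apply (10) at $S_i+2r^2$, use the Cauchy–Schwarz inequality and sum over $i$. This gives
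$$\mathbb P(E_\iota)\le C\sqrt p+Cr.\tag{11}$$

*Step 2: coalescence of the normal coordinate.* Fix a small $\kappa>0$ and a maximal $r$-separated subset of $\Gamma$. Let $x_i$ be the point of this subset nearest to $X_{S_i}$. Let $u_i$ be the first multiple of $\kappa r^2$ after $S_i$, and put $v_i=u_i+r^2$.

Let $U^i$ solve (2), driven by $\nu(x_i)\cdot W$, from $0$ at time $u_i$. It is a function of $(W,u_i,x_i)$. Let $E_i$ be the event that
$$|X_{v_i}-x_i|>r/\kappa\qquad\text{or}\qquad|Y_{v_i}-U^i_{v_i}|>r/(2J).$$

As in Lemma 3.1(ii), the rescaled limit points of $(Y,U^i)$ are two solutions of (2) with the same driver. They start from $0$ at times at most $\kappa$ apart. By coalescence and scaling, they agree one time unit after the second start with probability tending to $1$ as $\kappa\to0$.

By (11), we can therefore fix $\kappa$, independently of $J$, so that $\mathbb P(E_\iota)\le\eta/3$ for small $r$.

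*Step 3: boundedly many candidates.* Let $\hat x$ be the centre of the cube containing $X_{\mathbf e}$. Put $s=\sigma(Y_{\mathbf e})$, which has two possible values, and
$$\hat X_t=\hat x-s(W_{\mathbf e}-W_t).$$
On $[g,\mathbf e]$ we have $|\hat X-X|\le\sqrt d\,r$. Let $\hat g$ be the last time before $\mathbf e$ with $|\phi(\hat X)|\le\sqrt d\,r$. Then $\hat g\ge g$ and $|Y_{\hat g}|\le2\sqrt d\,r$.

Suppose $\hat g>S_\iota+k_1r^2$. Then $Y$ has no zero on $[S_\iota+r^2,S_\iota+k_1r^2]$. Afterwards it comes within $2\sqrt d\,r$ of $0$, and it still has no zero until $\mathbf e$. By (10) and summation over $i$, this has probability at most
$$C\sup_{x\in\Gamma}\mathbb P_x\big(Y\ne0\text{ on }[r^2,k_1r^2]\big).$$
By Lemma 3.1(ii), this is at most $\eta/3$ for large $k_1$ and small $r$.

Outside the excluded events,
$$u_\iota\in[\hat g-k_1r^2,\hat g+r^2],\qquad|x_\iota-\hat X_{v_\iota}|\le(\sqrt d+1/\kappa)r.$$
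Given $(W,\mathbf e,\hat x)$, this leaves at most $k$ candidates for $(s,u_\iota,x_\iota)$, with $k$ independent of $r$ and $J$. Each candidate determines the hyperplane
$$\big\{z:\ \nu(x_\iota)\cdot\big(z-s(W_{\mathbf e}-W_{v_\iota})-x_\iota\big)=U^\iota_{v_\iota}\big\}.$$
For the true candidate and $z=X_{\mathbf e}$, the left side equals
$$\nu(x_\iota)\cdot(X_{v_\iota}-x_\iota)=Y_{v_\iota}+O(r^2/\kappa^2).$$
So $X_{\mathbf e}$ is within $r/J$ of that hyperplane. ∎

**Proof of Theorem 5.1.** By conditioning at $T_\Gamma$ and using uniqueness in law, we may assume $x\in\Gamma$.

It suffices to treat almost every $t$. Indeed, fix $t$ and choose times $u_n\uparrow t$ for which the theorem holds. Since $X_t\notin\Gamma$, almost surely $X_t=X_{u_n}+s_i(W_t-W_{u_n})$ for some $n$ and $i$. Hence $\mu^x_t$ is absolutely continuous with respect to a countable sum of translates of the $\mu^x_{u_n}$. Both assertions pass to it.

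*Proof of (i).* For the independent pair from $(x,x)$, set
$$\mathcal I(k,a)=\mathbb E\int_0^\infty e^{-t}L_t^k|D_t|^{-a}(dL+dt).$$
Let $0<a<d-3/2$, with $2a$ not an integer. Write $L_t^k=k\int_0^{L_t}v^{k-1}dv$. At the inverse local time of level $v>0$, we have $Y=0$, and $D\ne0$ by Theorem 4.3. Applying Proposition 4.1(b) there and integrating in $v$ gives
$$\mathcal I(k,a)\le Ck\big[\mathcal I(k-1,0)+\mathcal I\big(k-1,(a-\tfrac12)^+\big)\big].$$
The same inequality holds for $a=0$. Since $\mathcal I(0,0)<\infty$, induction gives $\mathcal I(k,a)<\infty$ for integers $k\ge2a$.

Define $\tilde\mu_t(F)=\mathbb E[(L_t\wedge1)^kF(X_t)\mid W]$. This measure is equivalent to $\mu^x_t$, because $L_t>0$. By conditional independence,
$$\mathbb E\iint|z-z'|^{-a}\,\tilde\mu_t(dz)\,\tilde\mu_t(dz')\le\mathbb E\big[L_t^k|D_t|^{-a}\big],$$
which is finite for almost every $t$. A measure of finite $a$-energy charges no set of dimension less than $a$. Let $a\uparrow d-3/2$ along a sequence.

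*Proof of (ii).* We use a counting form of the method of local entropy averages [11]. Apply Lemma 5.2 with an integer $J$, at the scales $r=J^{-n}$.

Given $(W,\mathbf e)$, call level $n$ *bad* for a point $z$ if $z$ is farther than $J^{-n-1}$ from the hyperplanes attached to its cube of side $J^{-n}$. The finitely many levels not covered by the lemma count as bad.

Let $E_\eta$ be the set of points for which, for infinitely many $n$, at most $n\sqrt\eta$ of the first $n$ levels are bad. By Fatou's lemma and Markov's inequality,
$$\mathbb P(X_{\mathbf e}\in E_\eta)\ge1-\sqrt\eta.$$

At a good level, a point lies in one of at most $CkJ^{d-1}$ subcubes. At a bad level, there are $J^d$ choices. There are at most $2^n$ patterns of bad levels. Within a unit cube, the points satisfying the condition at $n$ are thus covered by
$$\big(2CkJ^{d-1+\sqrt\eta}\big)^n$$
cubes of side $J^{-n}$. Hence
$$\dim E_\eta\le d-1+\sqrt\eta+\frac{\log(2Ck)}{\log J}.$$
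Since $k$ does not depend on $J$, we may arrange that $\dim E_\eta\le d-1+2\sqrt\eta$.

Take $\eta=4^{-l}$. By the Borel–Cantelli lemma, $X_{\mathbf e}$ belongs almost surely to $\liminf_lE_{4^{-l}}$. This set depends only on $(W,\mathbf e)$ and has dimension at most $d-1$. Fubini's theorem gives (ii) for almost every $t$. ∎

## 6. Appendix

Homogeneous solutions in wedges are a classical tool; see Varadhan and Williams [18] and Bass and Pardoux [4]. Here we need their behaviour as the operator degenerates.

Put $m=(y+y')/2$, $n=y'-y$, $\delta=2\tan(\omega/2)$ and $\zeta=|m|+in/\delta$. Write $\dot\partial=\delta\partial_\delta$, and let $\nabla$ act on $(m,n)$. Recall that $\gamma=\sqrt{\pi s_0s_1}/|j|$.

**Lemma 6.1.** *For small $\delta>0$ there is a function $H(m,n,\delta)$, of class $C^1$ and piecewise smooth away from $m=n=0$, with the following properties.*

(i) *For $yy'\ne0$,*
$$\big[\sigma(y)^2\partial_y^2+2\cos\omega\,\sigma(y)\sigma(y')\partial_y\partial_{y'}+\sigma(y')^2\partial_{y'}^2\big]H=0.$$

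(ii) *Put $g=H+|m|$. For bounded $\zeta$, $l\le2$ and $l'\le1$,*
$$|\dot\partial^lg|\le C\sqrt\delta,\qquad|\dot\partial^{l'}\nabla H|\le C/\sqrt\delta.$$
*If $yy'<0$, then $|\nabla^2H|\le C/|n|$. If $yy'>0$, then*
$$|\dot\partial^{l'}\partial_mg|\le C\sqrt\delta\,(1+|\log|m||),\qquad|H_{mm}|+\delta|H_{mn}|+\delta^2|H_{nn}|\le C\sqrt\delta/|\zeta|.$$

(iii) *As $(m,\delta)\to0$, we have $g=\gamma\delta^{-1/2}|n|+o(\sqrt\delta)$, uniformly for bounded $\zeta$.*

(iv) *For $yy'<0$,*
$$H=|n|\,|n/\delta|^\theta\big(b-k(m/|n|)\big).\tag{12}$$
*The quantities $\theta/\sqrt\delta$, $b\sqrt\delta$ and $k\in C^\infty[-\frac12,\frac12]$ depend smoothly on $\sqrt\delta$ up to $0$. Moreover $\theta>0$ and $b\sqrt\delta\to\gamma$.*

**Proof.** Write $\eta=\sqrt\delta$. For two unknowns $\vartheta>0$ and $a\in\mathbb R$, set
$$\theta=\eta\vartheta,\quad p=1+\theta,\quad b=\frac{\sin(\pi\theta/2)}\delta,\quad\alpha_+=1,\quad\alpha_-=1-\frac ab.$$

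On $\pm m>|n|/2$, the operator in (i) is a multiple of $\partial_m^2+\delta^2\partial_n^2$. There we define
$$H=-\alpha_\pm\operatorname{Re}\zeta^p.$$
With $v=m/|n|$, this equals $\alpha_\pm|n||n/\delta|^\theta(b-q(|v|))$, where
$$q(v)=p\int_0^v\operatorname{Re}(\delta v'+i)^\theta\,dv'.$$

On $|m|<|n|/2$, the coefficients of the operator in the variables $(m,|n|)$ are
$$a_{11}=\tfrac14(s_0^2+s_1^2+2s_0s_1\cos\omega),\quad a_{12}=\tfrac12(s_1^2-s_0^2),\quad a_{22}=s_0^2+s_1^2-2s_0s_1\cos\omega.$$
The function (12) satisfies (i) if and only if
$$(a_{11}-2a_{12}v+a_{22}v^2)k''+2\theta(a_{12}-a_{22}v)k'+p\theta a_{22}k=p\theta b\,a_{22}.\tag{13}$$
Solve (13) with $k(\frac12)=q(\frac12)$ and $k'(\frac12)=q'(\frac12)$. The pieces of $H$ then fit in a $C^1$ way provided
$$k(-\tfrac12)=a+\alpha_-q(\tfrac12),\qquad k'(-\tfrac12)=-\alpha_-q'(\tfrac12).\tag{14}$$

All the data in (13) and (14) are smooth in $(\eta,\vartheta,a)$ up to $\eta=0$. At $\eta=0$, we have $q(v)=v$ and $\alpha_-=1$, and (13) becomes
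$$\Big(\frac{s_0+s_1}2-jv\Big)^2k''=\frac\pi2j^2\vartheta^2.$$
The integral of $(\frac{s_0+s_1}2-jv)^{-2}$ over $[-\frac12,\frac12]$ is $1/(s_0s_1)$. The second equation of (14) thus reads
$$\frac{\pi j^2\vartheta^2}{2s_0s_1}=2,\qquad\text{that is,}\qquad\vartheta=\frac{2\gamma}\pi.$$
The first equation then determines $a$. The Jacobian in $(\vartheta,a)$ is triangular and invertible. The implicit function theorem gives smooth solutions $\vartheta(\eta),a(\eta)$, which proves (i) and (iv).

We turn to (ii) and (iii). The numbers $\theta$, $1/b$ and $1-\alpha_\pm$, together with their first two $\dot\partial$-derivatives, are $O(\sqrt\delta)$. Also, $x^\theta|\theta\log x|^l$ is uniformly bounded for $0<x\le C$.

For $yy'<0$, both assertions follow from (12), since $\theta b=O(1)$ and $x^{1+\theta}-x=O(\theta)$.

For $yy'>0$, we have $g=\operatorname{Re}\Psi(\zeta)$ with $\Psi(\zeta)=\zeta-\alpha_\pm\zeta^p$. For bounded $\zeta$,
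$$|\Psi|\le C\theta,\quad|\Psi'|\le C\theta(1+|\log|\zeta||),\quad|\Psi'|\le C,\quad|\operatorname{Im}\Psi'|\le C\theta,\quad|\Psi''|\le\frac{C\theta}{|\zeta|}.$$
Since $|\dot\partial\zeta|\le|\zeta|$, applying $\dot\partial$ twice to $\Psi$, or once to $\Psi'$, preserves the corresponding bounds. This gives (ii).

Finally,
$$g=(1-\alpha_\pm)|m|-\theta\operatorname{Re}(\zeta\log\zeta)+O(\theta^2).$$
As $m\to0$, we have $-\operatorname{Re}(\zeta\log\zeta)=\pi|n|/(2\delta)+o(1)$ uniformly. Since $\pi\theta/2\sim\gamma\sqrt\delta$, this gives (iii). ∎

## References

1. R. Amami, *Innovation, commutation et contrôle impulsionnel en horizon infini*, arXiv preprint, January 2012.
2. M. T. Barlow, One-dimensional stochastic differential equations with no strong solution, *J. London Math. Soc.* 26 (1982).
3. M. Barlow, K. Burdzy, H. Kaspi, A. Mandelbaum, Coalescence of skew Brownian motions, *Séminaire de Probabilités XXXV* (2001).
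4. R. F. Bass, É. Pardoux, Uniqueness for diffusions with piecewise constant coefficients, *Probab. Theory Related Fields* 76 (1987).
5. A. Bensoussan, J.-L. Lions, *Contrôle impulsionnel et inéquations quasi variationnelles*, Dunod, 1982.
6. D. Bernard, K. Gawędzki, A. Kupiainen, Slow modes in passive advection, *J. Stat. Phys.* 90 (1998).
7. S. E. Boutiah, D. Kinzebulatov, Strong solutions of SDEs with critical discontinuities in diffusion coefficients, arXiv:2608.28528.
8. A. M. G. Cox, B. A. Robinson, SDEs with no strong solution arising from a problem of stochastic control, arXiv:2205.02519.
9. S. Hamadène, M. Jeanblanc, On the starting and stopping problem: application in reversible investments, *Math. Oper. Res.* 32 (2007).
10. E. Hess-Childs, K. Rowan, Sharp pathwise nonuniqueness for additive SDEs, arXiv:2604.23883.
11. M. Hochman, P. Shmerkin, Local entropy averages and projections of fractal measures, *Ann. of Math.* 175 (2012).
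12. J. Komlós, A generalization of a problem of Steinhaus, *Acta Math. Acad. Sci. Hungar.* 18 (1967).
13. Y. Le Jan, O. Raimond, Integration of Brownian vector fields, *Ann. Probab.* 30 (2002).
14. D. Luo, G. Zhao, Strong solvability and its failure for critical SDEs, arXiv:2610.41128.
15. S. Nakao, On the pathwise uniqueness of solutions of one-dimensional stochastic differential equations, *Osaka J. Math.* 9 (1972).
16. V. Prokaj, The solution of the perturbed Tanaka-equation is pathwise unique, *Ann. Probab.* 41 (2013).
17. D. Revuz, M. Yor, *Continuous Martingales and Brownian Motion*, 3rd ed., Springer, 1999.
18. S. R. S. Varadhan, R. J. Williams, Brownian motion in a wedge with oblique reflection, *Comm. Pure Appl. Math.* 38 (1985).
19. H. Wang, J. Zhang, Forward backward SDEs in weak formulation, arXiv:1712.08982.
20. T. Yamada, S. Watanabe, On the uniqueness of solutions of stochastic differential equations, *J. Math. Kyoto Univ.* 11 (1971).
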